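# Convergence of Oja's Flow for an Arbitrary Real Matrix and an Arbitrary Initial Value

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yan, Helmke and Moore proved that Oja's flow $\dot X=(I-XX^T)CX$ converges exponentially when $C$ is symmetric and either $C$ is positive definite or the initial columns are orthonormal. All of these hypotheses are removed here. For every real $C$ and every initial value, necessary and sufficient conditions are obtained both for convergence and for exponential convergence. The central result is that, whenever $XX^T$ has a limit,
$$X(t)=\bar X e^{t\Omega_0}e^{\sqrt t\,\Omega_1+(\log t)\Omega_2}+O(t^{-1/2})$$
with skew-symmetric $\Omega_i$. Each of the three rotations occurs, and the order of the remainder is optimal. The flow is shown to converge from every initial value exactly when $C+C^T\ge0$ and the eigenvalues of $C$ are real. The domain of attraction of the dominant eigenspace is also determined in the whole weight space.

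## I. INTRODUCTION

A learning rule is useful only if the weights it produces settle down, and this is rarely evident when the rule is nonlinear. A basic case is Oja's subspace rule [1] for a linear network with $n$ inputs and $k\le n$ units. After averaging over the inputs, the weight matrix obeys
$$\dot X=(I_n-XX^T)CX,\qquad X(0)=X_0\in\mathbb R^{n\times k}.\tag{1}$$
In learning, $C$ is an autocorrelation matrix. The same equation is now used in model reduction and control, where $C$ need be neither symmetric nor definite [4], [5].

The first global analysis of (1) is due to Yan, Helmke and Moore [2]. For symmetric $C$, their Theorem 3.1 gives exponential convergence to an equilibrium if $C>0$ or if $X_0$ lies on the Stiefel manifold $St(k,n)=\{X:X^TX=I_k\}$. For $C>0$, their Theorem 5.1 identifies the initial values that lead to the dominant eigenspace. Chen, Hua and Yan [3] subsequently found asymptotic rates and treated singular covariance matrices.

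For nonsymmetric $C$, the closest work is that of Tsuzuki and Ohki [4], which extends a result they credit to Kuo et al. Given a gap in the real parts of the eigenvalues at an index $m\ge k$, they prove that almost every solution on $St(k,n)$ approaches the frames contained in the dominant $m$-dimensional subspace. For $m=k$ the frame itself converges; see also [5]. They further prove that $St(k,n)$ attracts the solutions of full rank when $C+C^T>0$. These results leave open convergence without a gap at $k$, convergence from the exceptional initial values, and the general behavior off $St(k,n)$.

The obstacle is the following. The product $XX^T$ solves a Riccati equation and is known explicitly, but it determines $X$ only up to a time-dependent orthogonal factor. That factor is left unspecified in [2, Theorem 2.1], and its difficulty is noted in [4, Remark 11]. This paper determines its asymptotic form and thereby settles the convergence question for all pairs $(C,X_0)$. The factor can prevent convergence even when $X^TX\to I_k$, $\dot X\to0$ and the column space has a limit.

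Section II collects representations of the solution. Section III proves the main theorem. Section IV finds the matrices whose flow is globally convergent. Section V treats the dominant eigenspace and gives two examples, and Section VI concludes.

## II. EXISTENCE AND REPRESENTATIONS OF SOLUTIONS

Throughout, $C$ is any real $n\times n$ matrix, $\|\cdot\|$ is the spectral norm, $Sp(\cdot)$ is the column space, and $(\cdot)^+$ is the pseudoinverse. Convergence of a solution includes its existence for all $t\ge0$. A limit of $X(t)$ is necessarily an equilibrium. Put
$$P=XX^T,\qquad R_0=I_k-X_0^TX_0,\qquad G(t)=R_0+X_0^Te^{tC^T}e^{tC}X_0 .$$

The tools of this section are standard. Versions of Lemma 2.1 appear in [2], [4]. The passage from Riccati equations to linear flows on a Grassmannian, and the use of the Jordan decomposition there, are developed in [6], [7]. Proofs are included for the forms needed later.

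**Lemma 2.1:** The solution exists on $[0,t_1]$ if and only if $G>0$ on $[0,t_1]$. In that case there is an invertible $Y(t)$ with
$$X=e^{tC}X_0Y,\qquad I_k-X^TX=Y^TR_0Y,\qquad YY^T=G^{-1}.\tag{2}$$

*Proof:* On the interval of existence put $M=X^TCX$, and let $\dot Y=-YM$, $Y(0)=I_k$. Both sides of the first identity solve $\dot Z=CZ-ZM$, and both sides of the second solve $\dot R=-RM-M^TR$. The initial values agree, so both identities hold. Together they give $Y^TGY=I_k$. Hence $G>0$ and
$$P=e^{tC}X_0G^{-1}X_0^Te^{tC^T}.$$
This formula excludes escape to infinity within a compact interval on which $G>0$. ∎

In particular, the rank of $X(t)$ is constant. Equation (1) is unchanged by right multiplication with a constant orthogonal matrix, and zero columns stay zero. An initial value of rank $r$ can therefore be reduced to one with $r$ independent columns.

The matrix $P$ satisfies
$$\dot P=f(P):=F(P)+F(P)^T,\qquad F(P):=(I_n-P)CP.\tag{3}$$
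Define
$$H=\begin{bmatrix}C&0\\0&-C^T\end{bmatrix},\qquad Z(P)=\begin{bmatrix}P\\I_n-P\end{bmatrix},\qquad \mathcal L(P)=Sp(Z(P)).$$
The map $\mathcal L$ is an analytic diffeomorphism from $\mathbb R^{n\times n}$ onto the open set of $n$-dimensional subspaces of $\mathbb R^{2n}$ containing no nonzero vector $(u,-u)$. For symmetric $P$ and $\Theta(P)=CP-C^T(I_n-P)$, multiplication gives
$$HZ(P)-Z(P)\Theta(P)=\begin{bmatrix}f(P)\\-f(P)\end{bmatrix}.\tag{4}$$
Along a solution, the right side is the derivative of $Z(P(t))$. Consequently,
$$\mathcal L(P(t))=e^{tH}\mathcal L_0,\qquad \mathcal L_0=\mathcal L(X_0X_0^T).\tag{5}$$

Let $H=S+N+E$ be the real Jordan decomposition. Its terms are polynomials in $H$, with $S$ diagonalizable over $\mathbb R$, $N$ nilpotent, and $E$ semisimple with imaginary spectrum. Set
$$\mathcal L_*=\lim_{t\to\infty}e^{tS}\mathcal L_0,\qquad \mathcal L_\infty=\lim_{t\to\infty}e^{tN}\mathcal L_*.\tag{6}$$

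Both limits exist and are obtained from $(C,X_0)$ by linear algebra. Indeed, let $H,S,N,E$ act as derivations on $\Lambda^n\mathbb R^{2n}$. There $S,N,E$ still commute and keep their spectral types. Let $z_0$ be the exterior product of a basis of $\mathcal L_0$. Among its nonzero components in the eigenspaces of $S$, let $z_*$ be the one with the largest eigenvalue, say $\alpha$. Let $z_\infty=N^mz_*$ be the last nonzero vector among $z_*,Nz_*,\dots$. Then $z_*$ and $z_\infty$ represent $\mathcal L_*$ and $\mathcal L_\infty$.

We also need a class of asymptotic expansions. A *trigonometric polynomial* is a finite real combination of functions $\cos\omega t$ and $\sin\omega t$ with arbitrary real frequencies. Its constant term is denoted by $\langle\cdot\rangle$. A smooth function $g$, defined for large $t$, belongs to $\mathcal T$ if there are trigonometric polynomials $g_0,g_1,\dots$ such that, for every $l$, the remainder
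$$g-\sum_{j<l}t^{-j/2}g_j$$
and each of its derivatives are $O(t^{-l/2})$. For matrices this is understood entrywise.

The $g_j$ are unique, because a trigonometric polynomial that tends to zero vanishes. We call $g_0$ the *leading term*. Sums, products and derivatives remain in $\mathcal T$ and can be computed termwise. By Taylor's formula, $\varphi(g)\in\mathcal T$ if $g_0$ is constant and $\varphi$ is analytic near $g_0$.

**Lemma 2.2:**

1) The subspace $e^{tH}\mathcal L_0$ converges if and only if $\mathcal L_\infty$ is $E$-invariant. Its limit is then $\mathcal L_\infty$.

2) It converges exponentially if and only if $\mathcal L_*$ is $H$-invariant. In that case $\mathcal L_*=\mathcal L_\infty$.

3) If $P(t)\to\bar P$, then $f(\bar P)=0$, the space $Sp(\bar P)$ is $C$-invariant, and $P\in\mathcal T$. Moreover, for a trigonometric polynomial $P_1$,
$$P(t)=\bar P+t^{-1}P_1(t)+O(t^{-2}).\tag{7}$$

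*Proof:* Up to a remainder that decays exponentially with all its derivatives,
$$m!\,t^{-m}e^{-\alpha t}e^{tH}z_0=e^{tE}\sum_{j=0}^m\frac{m!}{j!}\,t^{j-m}N^jz_*.\tag{8}$$
The leading term is $e^{tE}z_\infty$. The group $e^{tE}$ is bounded, so $e^{t_iE}\to I$ along some sequence $t_i\to\infty$. Thus $e^{(t_i+h)H}\mathcal L_0\to e^{hE}\mathcal L_\infty$ for every $h$, and convergence forces $E$-invariance. Conversely, invariance makes $z_\infty$ a real eigenvector of $E$. Then $Ez_\infty=0$, and (8) proves 1).

If $\mathcal L_*$ is $H$-invariant, then $Nz_*=Ez_*=0$, and (8) converges exponentially. Conversely, suppose that the subspace converges exponentially. Applying $e^{-tE}$ to (8) shows that the polynomial $e^{tN}z_*$ is exponentially small modulo $\mathbb Rz_\infty$. It therefore lies in $\mathbb Rz_\infty$. Hence $\mathcal L_*=\mathcal L_\infty$, which is $H$-invariant as the limit of an orbit.

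In 3), $\bar P$ is an equilibrium of (3), so (4) gives $C\bar P=\bar P\Theta(\bar P)$. Finally, $P$ is a rational function of the vector (8), regular at $z_\infty$. This gives the expansion. ∎

## III. CONVERGENCE PROPERTIES

We now pass from $P$ to $X$. When $P\to\bar P$, write
$$A(t)=(I_n-P(t))C,\qquad \bar A=(I_n-\bar P)C,\qquad \mathcal R=Sp(\bar P),$$
so that $\dot X=AX$. Some singular values of $X$ may tend to zero, at different rates, and the equation for the orthogonal factor involves their reciprocals. The following result shows that a suitable factorization nevertheless gives an equation with a regular expansion.

**Proposition 3.1:** Suppose that $P$ converges and $r=\operatorname{rank}X_0\ge1$. For large $t$,
$$X=BU,\qquad UU^T=I_r,\qquad \dot U=\Omega U,$$
where $B$ is $n\times r$ and $\Omega$ is skew-symmetric. Both $B$ and $\Omega$ belong to $\mathcal T$ and have constant leading terms.

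*Proof:* Given in the Appendix.

The equation for $U$ is treated by averaging, a familiar device for decaying oscillatory coefficients [8].

**Lemma 3.1:** Let $\Omega\in\mathcal T$ be skew-symmetric with constant leading term $\Lambda_0$. There are commuting skew-symmetric matrices $\Lambda_1,\Lambda_2$ such that every solution of $\dot U=\Omega U$ satisfies, for some constant $U_\infty$,
$$U(t)=e^{t\Lambda_0}e^{\sqrt t\,\Lambda_1+(\log t)\Lambda_2}U_\infty+O(t^{-1/2}).$$

*Proof:* An orthogonal substitution $U=\Phi\tilde U$ replaces the coefficient by the skew-symmetric matrix $\Phi^T\Omega\Phi-\Phi^T\dot\Phi$. We make four such substitutions.

The first, $\Phi=e^{t\Lambda_0}$, gives a coefficient
$$t^{-1/2}F_1(t)+t^{-1}F_2(t)+O(t^{-3/2})$$
with skew-symmetric trigonometric polynomials $F_i$.

Put $M_1=\langle F_1\rangle$, and choose a skew-symmetric trigonometric polynomial $\Psi_1$ with $\dot\Psi_1=F_1-M_1$. The second substitution, $\Phi=\exp(t^{-1/2}\Psi_1)$, gives $t^{-1/2}M_1+t^{-1}F_3(t)+O(t^{-3/2})$ for another trigonometric polynomial $F_3$.

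Put $M_2=\langle F_3\rangle$ and choose $\Psi_2$ likewise, with $\dot\Psi_2=F_3-M_2$. The third substitution, $\Phi=\exp(t^{-1}\Psi_2)$, gives $t^{-1/2}M_1+t^{-1}M_2+O(t^{-3/2})$.

The map $\Psi\mapsto[\Psi,M_1]$ is skew-adjoint on the skew-symmetric matrices, so its kernel and range are complementary. Write $M_2=\Lambda_2+[\Psi_3,M_1]$ with $[\Lambda_2,M_1]=0$. The fourth substitution, $\Phi=\exp(t^{-1/2}\Psi_3)$, gives
$$t^{-1/2}M_1+t^{-1}\Lambda_2+O(t^{-3/2}).$$

Let $\tilde U$ be the final unknown, which is bounded, and put $\Lambda_1=2M_1$. The derivative of $e^{-\sqrt t\,\Lambda_1-(\log t)\Lambda_2}\tilde U$ is $O(t^{-3/2})$, so this matrix equals $U_\infty+O(t^{-1/2})$. The last three substitutions are $I+O(t^{-1/2})$, and the claim follows. ∎

The main result can now be stated.

**Theorem 3.1:** Let $C\in\mathbb R^{n\times n}$ and $X_0\in\mathbb R^{n\times k}$ be arbitrary.

1) $X(t)$ converges exponentially if and only if $G(t)>0$ for all $t\ge0$ and $\mathcal L_*=\mathcal L(\bar P)$ for a symmetric $\bar P$ with $(I_n-\bar P)C\bar P=0$.

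2) $X(t)X(t)^T$ converges to $\bar P$ if and only if $G(t)>0$ for all $t\ge0$, $\mathcal L_\infty=\mathcal L(\bar P)$, and this subspace is $E$-invariant.

3) Whenever $XX^T\to\bar P$, there are a matrix $\bar X$ with $\bar X\bar X^T=\bar P$ and skew-symmetric matrices $\Omega_0,\Omega_1,\Omega_2$, the last two commuting, such that
$$X(t)=\bar X\,e^{t\Omega_0}\,e^{\sqrt t\,\Omega_1+(\log t)\Omega_2}+O(t^{-1/2}).\tag{9}$$

4) $X(t)$ converges if and only if the conditions in 2) hold for some $\bar P$ and
$$\bar X\Omega_0=\bar X\Omega_1=\bar X\Omega_2=0.\tag{10}$$

*Proof:* Part 2) follows from (5) and Lemmas 2.1 and 2.2.

If $X\to\bar X$ exponentially, then $P\to\bar P=\bar X\bar X^T$ exponentially, so $\mathcal L_*=\mathcal L(\bar P)$ by Lemma 2.2. Since $\bar X$ is an equilibrium, $F(\bar P)=0$.

Conversely, the conditions in 1) and identity (4) make $\mathcal L_*$ invariant under $H$. Thus $P\to\bar P$ exponentially. As in [2], the squared Frobenius norm
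$$\|\dot X\|_F^2=\operatorname{tr}\,[F(P)C^T(I_n-P)]$$
then decays exponentially, and integration proves 1).

For 3), the case $X_0=0$ is trivial. Otherwise apply Proposition 3.1 and Lemma 3.1, and let $\bar B$ be the leading term of $B$. Since $U_\infty U_\infty^T=I_r$, formula (9) holds with
$$\bar X=\bar BU_\infty,\qquad \Omega_i=U_\infty^T\Lambda_iU_\infty .$$

For 4), condition (10) clearly gives convergence. Conversely, suppose that $X$ converges. For fixed $h$, (9) yields
$$\|X(t+h)-X(t)\|\to\|\bar X(e^{h\Omega_0}-I_k)\|,$$
so $\bar X\Omega_0=0$ and the first exponential in (9) can be dropped. Comparing the times $t$ and $(\sqrt t+h)^2$ now gives $\bar X\Omega_1=0$. Comparing $t$ and $e^ht$ gives $\bar X\Omega_2=0$. ∎

*Remark 3.1:* Condition (10) is equivalent to $\bar B\Lambda_i=0$ for $i=0,1,2$, which does not involve $U_\infty$. The Appendix constructs $B$ and $\Omega$ explicitly from $(C,X_0)$, and the $\Lambda_i$ depend only on the first three terms of the expansion of $\Omega$. Thus (10) can be tested without integrating (1).

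In many cases this test is unnecessary. Call $C$ *nonresonant* if no two of its nonzero complex eigenvalues add up to zero and $\ker C^2=\ker C$. This class contains an open dense set of matrices.

**Theorem 3.2:** Suppose that $C$ is nonresonant or that $X_0\in St(k,n)$. If $P\to\bar P$, then $X$ converges. If also $\operatorname{rank}\bar P=\operatorname{rank}X_0$, the error is $O(1/t)$.

*Proof:* First let $X_0\in St(k,n)$. Then $X^TX=I_k$ by (2), so $PX=X$ and $\dot X=\dot PX$. Both $P-\bar P$ and $\dot P=f(P)-f(\bar P)$ are $O(1/t)$. Hence
$$\frac{d}{dt}\big[X-(P-\bar P)X\big]=-(P-\bar P)\dot PX=O(t^{-2}),$$
which proves the claim.

Now let $C$ be nonresonant. Its minimal polynomial is $q(x)$ or $xq(x)$, where $x$, $q(x)$ and $q(-x)$ are pairwise coprime. By the Chinese remainder theorem, there is a real polynomial $p$ with
$$p(H)=\operatorname{diag}(C,0).$$

The terms of order $t^{-1}$ in (3) give $\dot P_1=Df(\bar P)P_1$. Hence the symmetric matrix $M=\langle P_1\rangle$ satisfies $Df(\bar P)M=0$. For $P_\varepsilon=\bar P+\varepsilon M$ we therefore have $f(P_\varepsilon)=O(\varepsilon^2)$. Repeated use of (4) gives
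$$p(H)Z(P_\varepsilon)=Z(P_\varepsilon)\,p(\Theta(P_\varepsilon))+O(\varepsilon^2).$$
Multiply on the left by $[\,I_n-P_\varepsilon,\ -P_\varepsilon\,]$, which annihilates $Z(P_\varepsilon)$. The result is $F(P_\varepsilon)=O(\varepsilon^2)$, that is,
$$\bar A\bar P=0,\qquad \bar AM=MC\bar P.\tag{11}$$

Next, $\mathcal R\cap Sp(\bar A)=\{0\}$. Indeed, if $\bar Ax\in\mathcal R$, then $Cx\in\mathcal R\cap Sp(C)$. Since $\ker C^2=\ker C$, the matrix $C$ maps this invariant subspace bijectively onto itself. Thus $Cx=Cy$ for some $y\in\mathcal R$, and $\bar Ax=\bar Ay=0$ by (11).

There is consequently a projection $J$ onto $\mathcal R$, possibly oblique, with $J\bar A=0$. The second identity in (11) gives $JMCJ=0$. Hence $JP_1CJ=\dot\Psi$ for a trigonometric polynomial $\Psi$.

Put $\eta=\|(I_n-J)X\|$. Then
$$\eta^2=\|(I_n-J)(P-\bar P)(I_n-J)^T\|=O(1/t).$$
Moreover,
$$J\dot X=-J(P-\bar P)CX=-t^{-1}\dot\Psi JX+O(t^{-1}\eta+t^{-2}),$$
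and so
$$\frac d{dt}\big[(I_n+t^{-1}\Psi)JX\big]=O(t^{-1}\eta+t^{-2}).\tag{12}$$
The right side is integrable. Therefore $JX$ converges, and so does $X$.

If no rank is lost in the limit, $X^+$ is bounded. The identity $X=P(X^+)^T$ then gives $\eta=O(1/t)$, and (12) gives the stated rate. ∎

## IV. MATRICES WITH A GLOBALLY CONVERGENT FLOW

The preceding results determine exactly how far the hypotheses of [2, Theorem 3.1] can be relaxed.

**Theorem 4.1:**

1) Every solution of (1) converges if and only if $C+C^T\ge0$ and all eigenvalues of $C$ are real.

2) Every solution with $\|X_0\|\le1$ converges if and only if all eigenvalues of $C$ are real.

3) Let $k\ge2$ and let $C$ be invertible. Every solution that exists for all $t\ge0$ converges if and only if all eigenvalues of $C$ are real and no two add up to zero.

Under the conditions of 1) or 2), the error is $O(1/t)$. Under the conditions of any of the three parts, all the solutions concerned converge exponentially if and only if $C$ is diagonalizable.

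*Proof:* We begin with sufficiency. A real spectrum means $E=0$, so the subspace (5) converges. If $P$ is bounded, that limit is of the form $\mathcal L(\bar P)$, and $P$ converges.

In 1), $e^{tC^T}e^{tC}$ is nondecreasing, so $G\ge I_k$. By (2), $\|Y\|\le1$ and $X$ is bounded. The eigenvalues of $C$ are nonnegative, and a zero eigenvalue is semisimple because $\|e^{-tC}\|\le1$. Thus $C$ is nonresonant. After reduction to independent columns, all eigenvalues of $R_0$ are less than one. By (2), $X^TX$ is then bounded below by a positive multiple of the identity. Theorem 3.2 gives convergence with error $O(1/t)$.

In 2), $R_0\ge0$, so $\|X\|\le1$ and the solution exists for all $t\ge0$. The matrix
$$\hat X=\begin{bmatrix}X\\R_0^{1/2}Y\end{bmatrix}$$
lies in $St(k,n+k)$ and solves (1) with $\operatorname{diag}(C,0_k)$ in place of $C$. The enlarged matrix also has real spectrum, so Theorem 3.2 applies to $\hat X$.

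In 3), the spectra of $C$ and $-C^T$ are disjoint. The $H$-invariant space $\mathcal L_\infty$ is therefore a product $\mathcal V_1\times\mathcal V_2$. Since $P$ is symmetric, $\xi^Tv=\zeta^Tu$ for all $(u,\xi),(v,\zeta)\in\mathcal L(P)$, and this passes to the limit. Counting dimensions gives $\mathcal V_2=\mathcal V_1^\perp$. Thus $P$ converges to the orthogonal projection onto $\mathcal V_1$, and Theorem 3.2 applies.

If $C$ is also diagonalizable, then $N=0$ and $\mathcal L_*=\mathcal L_\infty$. The limit of $X$ is an equilibrium, so Theorem 3.1, part 1), gives exponential convergence.

We turn to necessity. Take $X_0=[\rho u,0,\dots,0]$ with $\|u\|=1$. If $u^TCu<0$, then
$$G_{11}(t)=1+\rho^2(\|e^{tC}u\|^2-1)$$
is negative for a fixed small $t>0$ and large $\rho$. The solution then escapes in finite time.

If $\rho=1$, the first column of the solution is $e^{tC}u/\|e^{tC}u\|$. It does not converge when $u$ lies in an invariant plane belonging to a pair of nonreal eigenvalues. Its error has exact order $1/t$ when $u$ is the second vector of a real Jordan chain.

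Finally, suppose that $Ca=\lambda a$ and $Cb=-\lambda b$ for real eigenvectors $a,b$ and $\lambda\ne0$. On their span choose a symmetric operator $W$ with
$$a^TWa=b^TWb=0,\qquad a^TWb\ne0,\qquad \|W\|<1.$$
Let $\bar P=(I+W)^{-1}$ on this plane, and extend both operators by zero on its orthogonal complement. Then $F(\bar P)=\bar PWC\bar P$ is skew-symmetric and nonzero. For $k\ge2$ choose $X_0$ with $X_0X_0^T=\bar P$. By (3), $P$ is constant, and $X=e^{t\bar A}X_0$. On the plane, $\bar A$ is the product of a positive definite and a nonzero skew-symmetric operator. Hence $X$ is periodic and nonconstant. ∎

*Remark 4.1:* Parts 1) and 2) contain the two cases of [2, Theorem 3.1]. Parts 2) and 3) go beyond that theorem even for symmetric $C$. The periodic solution in the proof shows that the factor $e^{t\Omega_0}$ in (9) is needed already for $C=\operatorname{diag}(1,-1)$.

## V. CHARACTERIZATION OF LIMITING SOLUTIONS

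Order the eigenvalues $\lambda_i$ of $C$ by decreasing real part. For the next two results assume that
$$\operatorname{Re}\lambda_k>\operatorname{Re}\lambda_{k+1},$$
with $\operatorname{Re}\lambda_{n+1}=-\infty$. Let the columns of $V\in St(k,n)$ span the spectral subspace of $\lambda_1,\dots,\lambda_k$, and write $CV=VC_1$. Decompose
$$X_0=V\Sigma_0+X_0',$$
where the columns of $X_0'$ lie in the complementary spectral subspace. For $u\ne0$, let $\chi(u)$ be the largest real part of an eigenvalue in whose generalized eigenspace $u$ has a nonzero component.

**Theorem 5.1:** The solution converges to an orthonormal basis of $Sp(V)$ if and only if the following hold.

1) $G(t)>0$ for all $t\ge0$.

2) $\Sigma_0$ is invertible.

3) $a^TR_0b=0$ for all nonzero $a,b\in\mathbb R^k$ with $\chi(X_0a)+\chi(X_0b)\le0$.

The error is then $O(e^{-\gamma t})$ for every $\gamma>0$ smaller than $\operatorname{Re}\lambda_k-\operatorname{Re}\lambda_{k+1}$ and smaller than all positive numbers $\operatorname{Re}(\lambda_i+\lambda_j)$ with $i,j\le k$.

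*Proof:* By (2), the dominant spectral component of $X$ is $V\Sigma$, where $\Sigma=e^{tC_1}\Sigma_0Y$. If $X$ tends to an orthonormal basis of $Sp(V)$, then $\Sigma$ tends to an orthogonal matrix. Its rank is constant, so 1) and 2) are necessary.

Assume these two conditions. Then
$$X=(V+\Delta)\Sigma,\qquad \Delta=e^{tC}X_0'\Sigma_0^{-1}e^{-tC_1}=O(e^{-\gamma t}).$$
The second identity in (2) becomes
$$(\Sigma\Sigma^T)^{-1}=(V+\Delta)^T(V+\Delta)+W,\qquad W=e^{-tC_1^T}\Sigma_0^{-T}R_0\Sigma_0^{-1}e^{-tC_1}.$$
Thus $P\to VV^T$ exactly when $W\to0$.

Split $\mathbb R^k$ according to the real parts of the eigenvalues of $C_1$. The block of the bilinear form $W$ belonging to real parts $\alpha,\beta$ solves a constant linear equation whose eigenvalues all have real part $-(\alpha+\beta)$. Hence $W\to0$ exactly when the blocks with $\alpha+\beta\le0$ vanish initially. Since $\chi(X_0a)=\chi(V\Sigma_0a)$, this is condition 3).

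When it holds, $W$ and $P-VV^T$ are $O(e^{-\gamma t})$. So is
$$\dot X=(VV^T-P)CX+(I_n-VV^T)C\Delta\Sigma,$$
and integration finishes the proof. ∎

**Corollary 5.1:** If $\operatorname{Re}\lambda_k\le0$, the domain of attraction in Theorem 5.1 has measure zero. If $\operatorname{Re}\lambda_k>0$, it contains almost every $X_0$ with $\|X_0\|\le1$. It has full measure in $\mathbb R^{n\times k}$ if and only if $\operatorname{Re}\lambda_k>0$ and $C+C^T\ge0$.

*Proof:* Condition 2) holds almost everywhere. If $\operatorname{Re}\lambda_k\le0$, fix $y\ne0$ with $\chi(Vy)\le0$. Condition 3) requires $y^T\Sigma_0^{-T}R_0\Sigma_0^{-1}y=0$. This rational equation in $X_0$ fails when $\|X_0\|<1$, so it defines a null set.

If $\operatorname{Re}\lambda_k>0$, condition 3) is empty. Condition 1) holds when $\|X_0\|\le1$ or $C+C^T\ge0$. If $C+C^T\not\ge0$, the proof of Theorem 4.1 gives $G_{11}(t)<0$ for some $t$ and $X_0$, and this persists on an open set of initial values. ∎

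For symmetric $C>0$, only condition 2) remains. After reduction to independent columns, it is the rank condition of [2, Theorem 5.1].

The following examples show that the remaining terms of (9) are needed. The gap assumption is no longer in force.

**Example 1 (logarithmic rotation):** Let $n=3$, $k=2$, and
$$C=\begin{bmatrix}1&0&0\\0&-1&1\\0&0&-1\end{bmatrix},\qquad Q(t)=\Big[\,e_1,\ \frac{te_2+e_3}{\sqrt{1+t^2}}\,\Big].$$
Then $Q$ solves (1) on $St(2,3)$, and
$$M=Q^TCQ=\operatorname{diag}\Big(1,\,-1+\frac{t}{1+t^2}\Big).$$
The matrix $X=Q\Sigma$ solves (1) when $\dot\Sigma=(I_2-\Sigma\Sigma^T)M\Sigma$. In that case $W=(\Sigma\Sigma^T)^{-1}-I_2$ satisfies $\dot W=-WM-MW$. For $0<c<1$, choose the initial value so that
$$W=w\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad w=\frac c{\sqrt{1+t^2}}.$$

Write $\Sigma=TU$ with $T=(I_2+W)^{-1/2}$ and $U(0)=I_2$. Then $U$ is orthogonal and $\dot UU^T=TWMT-T^{-1}\dot T$. The last term is symmetric. Taking skew-symmetric parts shows that $U$ is the rotation through an angle $\psi$ with
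$$\dot\psi=\frac{w}{\sqrt{1-w^2}}\Big(1-\frac{t}{2(1+t^2)}\Big)=\frac ct+O(t^{-2}).$$
Thus $X^TX\to I_2$, $XX^T\to\operatorname{diag}(1,1,0)$ and $\dot X\to0$, while $\psi=c\log t+\text{const}+O(1/t)$. The limit set of $X$ is a whole circle of equilibria. Taking $c$ small puts $X_0$ arbitrarily close to $St(2,3)$, on which every solution converges by Theorem 4.1.

**Example 2 (square-root rotation):** Let $n=k=3$, put $\sigma=(1+t)^{-1/2}$, and set
$$C=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad B=\begin{bmatrix}1&0&3\sigma\\0&1/2&\sigma/8\\0&0&\sigma\end{bmatrix},\qquad \Lambda=\begin{bmatrix}0&0&0\\0&0&3\\0&-3&0\end{bmatrix}.$$
Direct multiplication gives
$$(I_3-BB^T)CB=\begin{bmatrix}0&-9\sigma^2/2&-3\sigma^3/2\\0&-3\sigma^2/16&3\sigma/4-\sigma^3/16\\0&-3\sigma^2/2&-\sigma^3/2\end{bmatrix}=\dot B+\frac\sigma2B\Lambda .$$
Hence $X(t)=B(t)\exp(\sqrt{1+t}\,\Lambda)$ is an exact solution. It has the form (9) with $\bar X=\operatorname{diag}(1,1/2,0)$, $\Omega_0=\Omega_2=0$ and $\Omega_1=\Lambda$, and $\bar X\Omega_1\ne0$.

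Its last row has norm $\sigma$, whereas the last row of any $\bar X$ with $\bar X\bar X^T=\bar P$ is zero. The remainder in (9) therefore cannot be replaced by $o(t^{-1/2})$.

## VI. CONCLUSIONS

The convergence of Oja's flow has been characterized without assumptions on the matrix or the initial value.

1) Necessary and sufficient conditions were obtained for convergence and for exponential convergence.

2) When $XX^T$ converges, the remaining motion consists of rotations on the scales $t$, $\sqrt t$ and $\log t$. Each occurs, and none persists for nonresonant $C$ or orthonormal initial columns.

3) The flow converges exponentially from every initial value exactly when $C+C^T\ge0$ and $C$ is diagonalizable over $\mathbb R$.

4) The domain of attraction of the orthonormal bases of the dominant eigenspace was determined in all of $\mathbb R^{n\times k}$.

When $XX^T$ has no limit, $X$ cannot converge. The motion of the orthogonal factor in that case has not been described here.

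## APPENDIX

*Proof of Proposition 3.1:* The proof has three steps.

*Step 1: Removing the oscillations from $P$.* Let $C_e$ be the semisimple part with imaginary spectrum in the real Jordan decomposition of $C$, and put $C_r=C-C_e$. These matrices commute, $C_r$ has real spectrum, and $e^{tC_e}$ is a trigonometric polynomial. Since $C_e$ is similar to a skew-symmetric matrix, there is a symmetric $\Gamma\ge I_n$ with $e^{tC_e^T}\Gamma e^{tC_e}=\Gamma$. Define
$$\varphi(P)=\big(I_n+P(\Gamma-I_n)\big)^{-1/2},\qquad K=e^{-tC_e}\varphi(P),\qquad \tilde X=KX.$$
The product $P(\Gamma-I_n)$ has nonnegative eigenvalues, so the principal root is defined and is analytic near $\bar P$. By Lemma 2.2, $K$ and $K^{-1}$ belong to $\mathcal T$. Hence
$$\dot{\tilde X}=\tilde A\tilde X,\qquad \tilde A=(\dot K+KA)K^{-1}\in\mathcal T.$$

We have $\varphi(P)X=X\big(I_k+X^T(\Gamma-I_n)X\big)^{-1/2}$. By (2) and the choice of $\Gamma$,
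$$I_k+X^T(\Gamma-I_n)X=Y^T\big(R_0+X_0^Te^{tC_r^T}\Gamma e^{tC_r}X_0\big)Y.$$
It follows that
$$\tilde P:=\tilde X\tilde X^T=e^{tC_r}X_0\big(R_0+X_0^Te^{tC_r^T}\Gamma e^{tC_r}X_0\big)^{-1}X_0^Te^{tC_r^T}.\tag{13}$$
This matrix is bounded, positive semidefinite and of rank $r$.

*Step 2: Separating the scales.* Let $\mathbb F$ be the field of germs at $+\infty$ of quotients of finite sums $\sum p_i(t)e^{\alpha_it}$, with real polynomials $p_i$ and real $\alpha_i$. The entries of (13) lie in $\mathbb F$.

Factoring out dominant terms writes a nonzero element of $\mathbb F$ as $ct^me^{\alpha t}u(t)$, where $c\ne0$, $m$ is an integer, and $u\in\mathcal T$ has leading term $1$. Thus any two elements are eventually comparable. Moreover, every bounded element, and the square root of every bounded nonnegative element, lies in $\mathcal T$ and has a constant leading term.

Apply symmetric Gaussian elimination to $\tilde P$ over $\mathbb F$. At each step, take as pivot a diagonal entry of the current Schur complement that is eventually largest. Positive semidefiniteness makes the pivots nonincreasing and the multipliers at most one in absolute value. For large $t$ we obtain
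$$\tilde P=TDT^T,\qquad D=\operatorname{diag}(d_1,\dots,d_r),\qquad d_1\ge\dots\ge d_r>0.$$
All entries of $T$ and $D$ are bounded elements of $\mathbb F$. The pivot rows of $T$ form a unit lower triangular matrix. Inverting this submatrix gives a left inverse $T^\sharp$ of $T$, again with bounded entries in $\mathbb F$.

Put $U=D^{-1/2}T^\sharp\tilde X$. Since $Sp(\tilde X)=Sp(T)$, we have $\tilde X=TD^{1/2}U$, and also $UU^T=I_r$. Differentiation gives $\dot U=\Omega U$, where
$$\Omega=D^{-1/2}T^\sharp(\tilde AT-\dot T)D^{1/2}-\tfrac12D^{-1}\dot D.$$
The identity $UU^T=I_r$ forces $\Omega$ to be skew-symmetric. It is therefore determined by its entries above the diagonal,
$$\Omega_{ij}=\sqrt{d_j/d_i}\;\big[T^\sharp(\tilde AT-\dot T)\big]_{ij},\qquad i<j.\tag{14}$$
In these entries $d_j/d_i\le1$. Hence $\Omega\in\mathcal T$. Also, $X=BU$ with $B=K^{-1}TD^{1/2}\in\mathcal T$.

*Step 3: Making the leading terms constant.* The leading terms of $K$ and $\tilde A$ are
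$$K_0=e^{-tC_e}\varphi(\bar P),\qquad \tilde A_0=(\dot K_0+K_0\bar A)K_0^{-1}.$$
The space $\mathcal R$ is invariant under $C$, and hence under $C_e$. Both $\varphi(\bar P)-I_n$ and $\bar A-C$ map into $\mathcal R$. Therefore $K_0\mathcal R=\mathcal R$, and $\tilde A_0$ induces the constant map $C_r$ on $\mathbb R^n/\mathcal R$. In other words,
$$y^T\tilde A_0=y^TC_r\qquad\text{for all }y\perp\mathcal R.\tag{15}$$

Let $s=\dim\mathcal R$. Comparing leading terms gives $\lim\tilde P=K_0\bar PK_0^T$. Thus exactly $d_1,\dots,d_s$ have positive limits, and the first $s$ columns of $\lim T$ span $\mathcal R$. The rows of $\lim T^\sharp$ with index greater than $s$ annihilate $\mathcal R$.

By (14), the leading term of $\Omega_{ij}$ is zero for $i\le s<j$. By (14) and (15), it is constant for $s<i<j$. The leading term of $\Omega$ is therefore block diagonal, with a constant lower block. If $s=0$, the leading term of $B$ is zero and we are done.

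Otherwise, the leading term of $B$ is $[B_1(t),0]$, where $B_1$ has $s$ columns and $B_1B_1^T=\bar P$. Hence $B_1(t)=B_1(0)O_1(t)$, where $O_1=B_1(0)^+B_1$ is an orthogonal trigonometric polynomial. Put $\Phi=\operatorname{diag}(O_1,I_{r-s})$, and replace $B$, $U$ and $\Omega$ by
$$B\Phi^T,\qquad \Phi U,\qquad \dot\Phi\Phi^T+\Phi\Omega\Phi^T.$$
The new $B$ has the constant leading term $[B_1(0),0]$. The leading term of the new $\Omega$ is still block diagonal, with the same lower block.

Finally, $\dot X=AX$ and $UU^T=I_r$ give $\dot B+B\Omega=AB$. Comparing leading terms shows that the upper block equals $B_1(0)^+\bar AB_1(0)$, which is constant. ∎

## REFERENCES

[1] E. Oja, "Neural networks, principal components, and subspaces," *Int. J. Neural Syst.*, vol. 1, pp. 61–68, 1989.

[2] W.-Y. Yan, U. Helmke, and J. B. Moore, "Global analysis of Oja's flow for neural networks," *IEEE Trans. Neural Networks*, vol. 5, pp. 674–683, 1994.

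[3] T. Chen, Y. Hua, and W.-Y. Yan, "Global convergence of Oja's subspace algorithm for principal component extraction," *IEEE Trans. Neural Networks*, vol. 9, pp. 58–67, 1998.

[4] D. Tsuzuki and K. Ohki, "Global convergence of Oja's component flow for general square matrices and its applications," arXiv:2510.00801, 2025.

[5] "Transfer-error analysis of two-sided Oja-flow model reduction," arXiv:2612.41024.

[6] M. A. Shayman, "Phase portrait of the matrix Riccati equation," *SIAM J. Control Optim.*, vol. 24, pp. 1–65, 1986.

[7] T. Ferraiol, M. Patrão, and L. Seco, "Jordan decomposition and dynamics on flag manifolds," *Discrete Contin. Dyn. Syst.*, vol. 26, pp. 923–947, 2010.

[8] W. A. Harris, Jr. and D. A. Lutz, "Asymptotic integration of adiabatic oscillators," *J. Math. Anal. Appl.*, vol. 51, pp. 76–93, 1975.
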